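# Exact convergence rates and finite path length of distributed algorithms for convex feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Jing and Wang proved that a flow combining consensus, projection and subgradient terms solves every consistent convex feasibility problem (CFP) over a fixed strongly connected digraph. We strengthen this theorem without any regularity assumption on the constraints. Over fixed or time-varying digraphs, balanced or not, the residual $E(t)$ of the current state is $o(1/t)$, and $\int_0^\infty\sqrt{E(t)/t}\,dt$ is comparable to the initial distance from the solution set. The constants do not depend on the constraints, and finiteness of this integral describes exactly how slow convergence can be. Over a fixed digraph, the length of the whole trajectory is at most a constant times the initial distance. The residual estimates also cover inconsistent problems and a discrete-time algorithm.

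**Index Terms.** Multi-agent systems; Convex inequalities; Directed graphs; Convergence rate; Self-contracted sequences.

## I. Introduction

In a distributed CFP, each agent knows one convex inequality and one convex set, and the agents must agree on a point satisfying all the constraints. Lu, Jing and Wang [1] proposed a continuous-time algorithm for this task. Their Theorem 3 gives asymptotic convergence over a fixed strongly connected digraph. Their Theorem 4 treats balanced time-varying graphs, assuming that the nonlinear part of the input tends to zero. Their Theorem 5 treats discrete time over a fixed graph. None of these gives a rate.

Convergence of related algorithms is well understood. Projected consensus was analyzed in [2] and, for unbalanced switching graphs in continuous time, in [3]. Extensions to paracontractions appear in [4], [5]. Rates for the current state usually need more structure, such as linear equations [6], an interior point or linear regularity [2], [7], or power regularity [8].

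More is known when the graph is fixed and undirected, since the algorithm is then the gradient flow of a convex function. Such a flow has error $O(1/t)$ [9], and its bounded trajectories have finite length [10], [11]. Siegel and Wojtowytsch [12] used finite length to describe the decay rates possible for gradient flows in finite dimension. Over a directed or switching graph the gradient structure is lost, and the residual can increase. A Lyapunov argument bounds its time average, but gives neither the same bound at every time nor a bound on the length.

This paper supplies these bounds. The contributions, which to our knowledge are new, are as follows.

(1) For the continuous-time algorithm of [1] over uniformly jointly strongly connected digraphs with bounded weights, we prove
$$E(t)\le \frac{C^mR^2}{t},\qquad \frac{R}{C_m}\le\int_0^\infty\sqrt{\frac{E(t)}{t}}\,dt\le C_mR .$$
Here $m$ is the dimension and $R$ is the initial distance to a feasible consensus state. A nonincreasing function $\psi$ is a lower bound for the residual of some consistent problem if and only if $\int^\infty\sqrt{\psi(t)/t}\,dt<\infty$. The exponential factor $C^m$ cannot be avoided.

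(2) Under exactly the hypotheses of [1, Theorem 3], the trajectory has length at most $C_mR$ and the input is $o(1/t)$. Finite length can fail under switching.

(3) The two estimates in (1) also hold in discrete time, once the diminishing step sizes of [1] are replaced by a local rule.

Several tools are borrowed. The time-varying weights below are the absolute probabilities used in [7]. Comparing an iterate with earlier iterates is a standard device in last-iterate analysis [13]. For the centralized subgradient method, finite dimension was shown to improve last-iterate bounds in [14]. The rectifiability theorem of [10], [11] is essential here. Our trajectories need not satisfy its hypothesis, but a suitable lifted subsequence does.

Section II gives preliminaries. Section III proves two estimates for a single sequence. Sections IV and V apply them in continuous and discrete time. Section VI gives examples, and Section VII concludes.

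**Notation.** $\|\cdot\|$ is the Euclidean norm and $g^+=\max(g,0)$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nm}$, put $\Delta(x)^2=\sum_{i<j}\|x_i-x_j\|^2$. For $y\in\mathbb R^m$, put $\mathbf 1\otimes y=(y,\dots,y)$. An $n\times n$ matrix $M$ acts on $\mathbb R^{nm}$ as $M\otimes I_m$. The standard basis vectors are $\mathbf e_k$.

## II. Preliminaries and problem formulation

### A. Graph theory

Agent $i$ receives from agent $j$ with a measurable weight $a_{ij}(t)\ge0$, where $a_{ii}=0$. Let $\mathcal A=(a_{ij})$ and $L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A$.

**Assumption 1.** There are $\bar a,\delta,T>0$ such that, for every $t$, we have $\sum_ja_{ij}(t)\le\bar a$ for all $i$, and the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected graph.

In discrete time, the integral is a sum over $T$ consecutive steps. Every fixed strongly connected graph satisfies Assumption 1.

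Let $\Psi(t,s)$ be the transition matrix of $\dot x=-L(t)x$, or of $x(t+1)=(I-hL(t))x(t)$ with $0<h<1/\bar a$.

**Lemma 1.** Under Assumption 1 there are $\gamma,C>0$, depending only on $n,\bar a,\delta,T$ (and $h$), with the following properties.

(a) There are probability vectors $\pi(t)$ with $\pi_i(t)\ge\gamma$ and $\pi(s)^{\mathsf T}=\pi(t)^{\mathsf T}\Psi(t,s)$ for $s\le t$.

(b) If $\dot x=-Lx-p$, then
$$\int_s^t\Delta(x)^2\le C\Delta(x(s))^2+C\int_s^t\|p\|^2 .$$
If $x(t+1)=(I-hL(t))x(t)-p(t)$, the same holds with $\sum_{j=s}^t$ on the left and $\sum_{j=s}^{t-1}$ on the right.

*Proof.* The matrices $\Psi(t,s)$ are row stochastic. Entrywise,
$$\Psi(t+T,t)\ge e^{-\bar aT}\Big(I+\int_t^{t+T}\mathcal A\Big),$$
and in discrete time $\Psi(t+T,t)\ge(1-h\bar a)^T(I+h\sum\mathcal A)$. In a product of such matrices, the set of nodes reached from a given node grows with each factor until it contains all nodes. Hence every entry of $\Psi(t+nT,t)$ is at least some $\gamma\in(0,1)$.

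Such a matrix shrinks the diameter of any $n$ points by the factor $1-\gamma$. Thus $\Delta(\Psi(t,s)v)\le C\lambda^{t-s}\Delta(v)$ for some $\lambda<1$, and the rows of $\Psi(t,s)$ have a common limit $\pi(s)^{\mathsf T}$ as $t\to\infty$. This gives the identity in (a), and taking $t=s+nT$ gives $\pi_i(s)\ge\gamma$. Part (b) follows from variation of constants and Young's convolution inequality. ∎

For a trajectory $x(t)$ and $y\in\mathbb R^m$, define
$$z(t)=\sum_i\pi_i(t)x_i(t),\qquad V_y(t)=\sum_i\pi_i(t)\|x_i(t)-y\|^2 .$$
Then $\|x_i-z\|\le\Delta(x)$ and
$$\|z-y\|^2\le V_y\le\|z-y\|^2+\Delta(x)^2,\qquad \gamma\|x-\mathbf 1\otimes y\|^2\le V_y\le\|x-\mathbf 1\otimes y\|^2. \tag{1}$$

### B. Convex analysis

For a nonempty closed convex set $X$, let $P_X$ be the projection onto $X$ and $\|y\|_X=\|y-P_X(y)\|$. The convex function $\frac12\|y\|_X^2$ has gradient $y-P_X(y)$.

If $f$ is finite and convex and $x(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}f(x)=\langle p,\dot x\rangle$ for all $p\in\partial f(x)$.

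The next result is the rectifiability theorem for self-contracted curves [11], applied to a piecewise constant curve.

**Lemma 2** ([11]). For each $d$ there is $c_d<\infty$ with the following property. If a finite or infinite sequence $(\zeta_i)$ in $\mathbb R^d$ satisfies $\|\zeta_l-\zeta_j\|\le\|\zeta_i-\zeta_j\|$ whenever $i<l<j$, then $\sum_i\|\zeta_{i+1}-\zeta_i\|\le c_d\operatorname{diam}\{\zeta_i\}$.

### C. Problem formulation

Agent $i$ knows a convex function $g_i:\mathbb R^m\to\mathbb R$ and a nonempty closed convex set $X_i\subset\mathbb R^m$. The solution set is
$$\mathbf X^*=\{y:\ g_i(y)\le0,\ y\in X_i,\ i=1,\dots,n\},$$
which may be empty. Put
$$R_y=\|x(0)-\mathbf 1\otimes y\|,\qquad R=\inf_{y\in\mathbf X^*}R_y\in[0,\infty].$$

In Section IV, the positive constants $c,C$ depend only on $n,\bar a,\delta,T$ and the gain $\tau$. Constants $C_m$ may also depend on $m$. They may change from line to line, but **they never depend on the constraints or the initial state**.

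## III. Centralized estimates for a single sequence

Let $\kappa\ge1$. Call a finite or infinite sequence $(z_t,\varphi_t)\in\mathbb R^d\times[0,\infty)$, $t=0,1,\dots$, *$\kappa$-admissible* if, for all indices $r$ and all $s\le t$,
$$\|z_t-z_r\|^2+\frac1\kappa\sum_{j=s}^t\varphi_j\le\|z_s-z_r\|^2+\kappa\varphi_s+\kappa(t-s)\varphi_r. \tag{2}$$
Put $q=2\kappa^2$. Taking $r=s$ gives
$$\varphi_{s+1}\le q\varphi_s,\qquad \|z_t-z_s\|^2\le\kappa(t-s+1)\varphi_s. \tag{3}$$

We first show that a large rise of $\varphi$ needs many dimensions.

**Proposition 1.** There is $\Gamma\ge1$, depending only on $\kappa$, such that every $\kappa$-admissible sequence satisfies $\varphi_t\le\Gamma^d\varphi_s$ for $s\le t$.

*Proof.* By (3) we may assume $\varphi_s>0$. Suppose $\varphi_t>q^{4N}\varphi_s$ for an integer $N\ge1$. It suffices to bound $N$ by a multiple of $d$.

For $0\le l<2N$, let $h_l=q^{2l}\varphi_s$, and let $t_l$ be the last index in $[s,t]$ with $\varphi_{t_l}\le h_l$. By (3),
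$$\varphi_j>h_l/q\qquad(t_l\le j\le t).$$
In particular $t_0<t_1<\dots<t_{2N-1}<t$. Set
$$u_l=z_{t_l}-z_t,\qquad M_l=\sum_{j=t_l}^t\varphi_j .$$

For $i<l$ we have
$$\kappa\varphi_{t_l}\le\frac{\kappa\varphi_t}{q^2}\le\frac{M_l}{4\kappa},\qquad \kappa(t-t_l)\varphi_{t_i}\le\frac{\kappa M_l}{q}=\frac{M_l}{2\kappa}.$$
So (2), on $[t_l,t]$ with $r=t_i$, yields
$$\|u_i\|^2+\frac{M_l}{4\kappa}\le\|u_l-u_i\|^2\qquad(i<l). \tag{4}$$
On the other hand, (3) gives
$$\|u_l\|^2\le\kappa qM_l,\qquad\|u_{l+1}-u_l\|^2\le2\kappa q(M_l-M_{l+1}). \tag{5}$$
Combining (4) and (5), we get $M_{l+1}\le4q^2(M_l-M_{l+1})$. Hence $M_{l+1}\le\rho^2M_l$, where $\rho=2q/\sqrt{1+4q^2}<1$.

For $0\le k<N$, let $v_k$ be the longer of $u_{2k}$ and $u_{2k+1}$. By (4) and (5),
$$0<\frac{M_{2k+1}}{16\kappa}\le\|v_k\|^2\le\kappa qM_{2k}.$$
For $k<l$, (4) also gives $\langle v_k,v_l\rangle\le\frac12\|v_l\|^2$. The Gram matrix $G$ of the unit vectors $v_k/\|v_k\|$ therefore satisfies
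$$G_{kl}\le\frac{\|v_l\|}{2\|v_k\|}\le2q\rho^{\,l-k}\qquad(k<l).$$

We finish with a standard counting argument for spherical codes. The matrix $G$ is positive semidefinite, with trace $N$ and rank at most $d$. So $\sum_{k,l} G_{kl}\ge0$ and $\sum_{k,l} G_{kl}^2\ge N^2/d$. Since $g+g^2\le2g^+$ on $[-1,1]$,
$$\frac{N^2}d\le2\sum_{k,l}G_{kl}^+\le\frac{8qN}{1-\rho}.$$
Thus $N\le8qd/(1-\rho)$. ∎

**Proposition 2.** Suppose a $\kappa$-admissible sequence satisfies $\operatorname{diam}\{z_t\}\le B$ and $\sum_t\varphi_t\le B^2$. Then
$$\sum_t\sqrt{\frac{\varphi_t}{t+1}}\le C(\kappa,d)\,B .$$

*Proof.* Let $\Lambda=\Gamma^d$, $\theta=4\kappa^2\Lambda$ and $\varphi_t^*=\sup_{j\ge t}\varphi_j$. Proposition 1 gives $\varphi_t\le\varphi_t^*\le\Lambda\varphi_t$.

The sets $\{t:B^2\theta^{-k-1}<\varphi^*_t\le B^2\theta^{-k}\}$, $k\ge0$, are consecutive finite intervals. They cover all indices with $\varphi_t>0$. List the nonempty ones in order as $J_0,J_1,\dots$. Let $s_l=\min J_l$, let $H_l$ be the upper level defining $J_l$, and put $y_l=z_{s_l}$. Then $H_{l+1}\le H_l/\theta$ and
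$$\frac{H_l}{\theta\Lambda}<\varphi_t\le H_l\qquad(t\in J_l). \tag{6}$$

Let $i<l<j$. Every $t\in[s_i,s_l)$ lies in some $J_k$ with $k\le j-2$, so
$$\kappa\varphi_{s_j}\le\frac{\kappa H_k}{\theta^2}\le\frac{\varphi_t}{2\kappa}.$$
Hence (2), on $[s_i,s_l]$ with $r=s_j$, gives
$$\|y_l-y_j\|^2+\frac1{2\kappa}\sum_{t=s_i}^{s_l-1}\varphi_t\le\|y_i-y_j\|^2+\kappa H_i. \tag{7}$$

One extra coordinate absorbs the last term. Put $\eta_l=2\sqrt{\kappa H_l}$, so that $\eta_{l+1}\le\eta_l/2$. Then
$$(\eta_i-\eta_j)^2-(\eta_l-\eta_j)^2\ge(\eta_i-\eta_l)^2\ge\kappa H_i .$$
By (7), the points $(y_l,\eta_l)\in\mathbb R^{d+1}$ satisfy the hypothesis of Lemma 2. Therefore
$$\sum_l\|y_{l+1}-y_l\|\le c_{d+1}(1+2\sqrt\kappa)B. \tag{8}$$

Now take $l=i+1$ and $j=i+2$ in (7), and use (6):
$$|J_i|H_i\le2\kappa\theta\Lambda\big(\|y_i-y_{i+2}\|^2+\kappa H_i\big).$$
If the list of intervals is finite, its last two members satisfy $|J_i|H_i\le\theta\Lambda B^2$ by (6). Together with (8) and $\sum_i\sqrt{H_i}\le2B$, this gives $\sum_i\sqrt{|J_i|H_i}\le C(\kappa,d)B$. Finally,
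$$\sum_{t\in J_i}\sqrt{\frac{\varphi_t}{t+1}}\le2\sqrt{|J_i|H_i}.\qquad∎$$

## IV. The continuous-time distributed algorithm

For a gain $\tau>0$, the algorithm of [1] is
$$\dot x_i=\sum_ja_{ij}(t)(x_j-x_i)-p_i,\qquad p_i\in\tau\big(x_i-P_{X_i}(x_i)+\partial g_i^+(x_i)\big). \tag{9}$$
A solution is a locally absolutely continuous function on $[0,\infty)$ satisfying (9) almost everywhere. This covers every choice of subgradients, as well as sliding motions. Solutions exist because (9) is a Lipschitz perturbation of a subgradient flow [9].

Put
$$f_i(y)=\tau\big(\tfrac12\|y\|_{X_i}^2+g_i^+(y)\big),\qquad f(x)=\sum_if_i(x_i),\qquad F(y)=\sum_if_i(y).$$
Then (9) reads $\dot x=-Lx-p$ with $p\in\partial f(x)$. The *residual* is
$$E(t)=\Delta(x(t))^2+f(x(t)).$$
It vanishes exactly when the agents agree on a point of $\mathbf X^*$. Assumption 1 is in force throughout this section.

**Lemma 3.** If $s\le t\le s+1$, then $E(t)+\int_s^t\|\dot x\|^2\le CE(s)$.

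*Proof.* We have $\frac d{dt}f(x)=-\|\dot x\|^2-\langle Lx,\dot x\rangle$ and $\|Lx\|\le C\Delta(x)$. Hence
$$\dot E\le-\|\dot x\|^2+C\Delta(x)\|\dot x\|\le-\tfrac12\|\dot x\|^2+CE.$$
Apply Gronwall's inequality. ∎

**Lemma 4.** For all $y\in\mathbb R^m$ and $t\ge0$,
$$V_y(t)+2\gamma\int_0^tf(x)\le R_y^2+2tF(y). \tag{10}$$
For all $y\in\mathbb R^m$, $v\in\mathbb R^{nm}$ and integers $0\le s\le t$,
$$\|z(t)-y\|^2+c\sum_{j=s}^tE(j)\le\|z(s)-y\|^2+CE(s)+C(t-s)\big(f(v)+\|v-\mathbf 1\otimes y\|^2\big). \tag{11}$$
In particular, $(z(j),E(j))_{j\ge0}$ is $\kappa$-admissible for some $\kappa\le C$.

*Proof.* Let $D=\sum_{i,j}\pi_ia_{ij}\|x_i-x_j\|^2$. Lemma 1(a) gives $\dot\pi^{\mathsf T}=\pi^{\mathsf T}L$, and therefore
$$\dot V_y=-D-2\sum_i\pi_i\langle p_i,x_i-y\rangle.$$
Write $x_i-y=(x_i-v_i)+(v_i-y)$ and use the subgradient inequality. This gives
$$\dot V_y\le-D-2\gamma f(x)+2f(v)+2\|p\|\,\|v-\mathbf 1\otimes y\|. \tag{12}$$
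The choice $v=\mathbf 1\otimes y$ proves (10).

Next, $\|Lx\|^2\le(\bar a/\gamma)D$ by the Cauchy–Schwarz inequality. With $\varepsilon=\gamma/\bar a$,
$$\varepsilon\frac d{dt}f(x)=-\varepsilon\|p\|^2-\varepsilon\langle p,Lx\rangle\le-\frac\varepsilon2\|p\|^2+\frac D2 .$$
Adding this to (12), we obtain
$$\frac d{dt}\big(V_y+\varepsilon f(x)\big)\le-2\gamma f(x)-\frac\varepsilon4\|p\|^2+2f(v)+\frac4\varepsilon\|v-\mathbf 1\otimes y\|^2. \tag{13}$$
Lemmas 3 and 1(b) give
$$\sum_{j=s}^tE(j)\le E(s)+C\int_s^tE\le CE(s)+C\int_s^t\big(f(x)+\|p\|^2\big).$$
Integrating (13) and using (1) now proves (11).

For admissibility, take $y=z(r)$ and $v=x(r)$. Then $f(v)+\|v-\mathbf 1\otimes y\|^2\le nE(r)$. ∎

### A. Rates under a time-varying communication graph

**Theorem 1.** Under Assumption 1, every solution of (9) has the following properties.

(a) For $0\le s\le t$, we have $E(t)\le C^mE(s)$. For every $y\in\mathbb R^m$ and $t>0$,
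$$E(t)\le C^m\Big(F(y)+\frac{R_y^2}t\Big). \tag{14}$$

(b) Whether or not $\mathbf X^*$ is empty,
$$\frac R{C_m}\le\int_0^\infty\sqrt{\frac{E(t)}t}\,dt\le C_mR. \tag{15}$$
In particular, the integral is finite if and only if the CFP is consistent.

(c) If $\mathbf X^*\ne\emptyset$, all agents converge to one point of $\mathbf X^*$. Moreover, $tE(t)\to0$ and $\liminf_{t\to\infty}t(\log t)^2E(t)=0$.

*Proof.* (a) The first claim follows from Proposition 1 and Lemmas 3 and 4.

For $t\le1$, (1), (10) and Lemma 3 give
$$tE(t)\le C\int_0^tE\le C\big(R_y^2+tF(y)\big). \tag{16}$$
Now use (11) with $s=1$ and $v=\mathbf 1\otimes y$. Bound its initial terms by (10) and (16). For every integer $N\ge1$,
$$\sum_{j=1}^NE(j)\le C\big(R_y^2+NF(y)\big). \tag{17}$$
For $t\ge1$, take $N=\lfloor t\rfloor$. Each term on the left is at least $C^{-m}E(t)$, which proves (14).

(b) *Upper bound.* Assume $R<\infty$, and choose $y\in\mathbf X^*$ with $R_y=R$. By (1) and (10), $\|x(t)-\mathbf 1\otimes y\|\le CR$ for all $t$. By (17), $\sum_{j\ge1}E(j)\le CR^2$. Proposition 2 and Lemma 3 give
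$$\int_1^\infty\sqrt{E(t)/t}\,dt\le C\sum_{j\ge1}\sqrt{E(j)/j}\le C_mR.$$

For the interval $[0,1]$, put $\tilde E=E+R^2$. Each of $\|Lx\|$, $\Delta(x)$ and $\|x(t)-x(r)\|$ is at most $CR$. Therefore
$$\frac d{dt}\|x(t)-x(r)\|^2\le-2f(x(t))+2f(x(r))+CR^2\le-2\tilde E(t)+C\tilde E(r).$$
Lemma 3 also gives $N^{-1}\tilde E(j/N)\le C\int_{(j-1)/N}^{j/N}\tilde E$. It follows that
$$\big(x(j/N),\ N^{-1}\tilde E(j/N)\big),\qquad j=1,\dots,N,$$
is an admissible sequence in $\mathbb R^{nm}$, with $\kappa$ independent of $N$. By (16), its second components sum to at most $CR^2$. Proposition 2 yields
$$\frac1N\sum_{j=1}^N\sqrt{\frac{E(j/N)}{j/N}}\le C_mR .$$
Let $N\to\infty$ and apply Fatou's lemma.

*Lower bound.* Put $b_k=\sqrt{2^kE(2^k)}$ for $k\in\mathbb Z$. By the first claim in (a),
$$\sum_{k\in\mathbb Z}b_k\le C_m\int_0^\infty\sqrt{E(t)/t}\,dt. \tag{18}$$
We may assume that the integral is finite. We claim that
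$$\|x(t)-x(2^k)\|\le C_mb_k\qquad(2^k\le t\le2^{k+1}). \tag{19}$$
For $k<0$, this follows from Lemma 3 and the Cauchy–Schwarz inequality. For $k\ge0$, let $j=\lfloor t\rfloor$. Then (3) gives $\|z(j)-z(2^k)\|\le Cb_k$. By Lemma 3 and (a), each of
$$\|x(t)-x(j)\|,\qquad\|x(j)-\mathbf 1\otimes z(j)\|,\qquad\|x(2^k)-\mathbf 1\otimes z(2^k)\|$$
is at most $C_m\sqrt{E(2^k)}$. This proves (19).

Hence $x(t)$ converges to a limit within distance $C_m\sum_kb_k$ of $x(0)$. Also $tE(t)\le C_mb_k^2$ on $[2^k,2^{k+1}]$, so $tE(t)\to0$. By continuity, the limit is $\mathbf 1\otimes x^*$ with $x^*\in\mathbf X^*$. Thus $R\le C_m\sum_kb_k$, and (18) finishes the proof of (b).

(c) The integral is finite by the upper bound, so the preceding paragraph gives convergence and $tE(t)\to0$. The last claim holds because $\int^\infty dt/(t\log t)=\infty$. ∎

**Remark 1.** For an inconsistent problem, (14) gives $\limsup_{t\to\infty}E(t)\le C^m\inf F$. So a nearly consistent problem has a small residual at all large times.

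The integral condition is the only general restriction on how slowly $E$ decays. The one-dimensional construction below follows the idea of [12].

**Theorem 2.** Fix $m,n,\tau$ and a graph satisfying Assumption 1. Let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing. There exist a consistent CFP and a solution of (9) with $E(t)\ge\psi(t)$ for all $t\ge1$ if and only if
$$\int_1^\infty\sqrt{\psi(t)/t}\,dt<\infty .$$

*Proof.* *Necessity* follows from (15).

*Sufficiency.* Define
$$\nu(t)=\sum_{k\ge0:\ 2^{k+2}>t}\sqrt{2^{-k}\psi(2^k)}.$$
This function is positive and nonincreasing, and $\int_0^\infty\nu=4\sum_k\sqrt{2^k\psi(2^k)}<\infty$. Put $\xi(t)=\int_t^\infty\nu$.

Let $G:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$, have slope $\nu(t)$ at $\xi(t)$ for almost every $t$, and have slope $\nu(0)$ beyond $\xi(0)$. Its slope is nondecreasing, so $G$ is convex. Also $G(\xi(t))=\int_t^\infty\nu^2$.

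Take $X_i=\mathbb R^m$ and $g_i(y)=G(\langle y,\mathbf e_1\rangle)/\tau$. Then $x_i(t)=\xi(t)\mathbf e_1$ solves (9). For $2^k\le t<2^{k+1}$,
$$E(t)\ge\int_t^{2^{k+2}}\nu^2\ge2\psi(2^k)\ge\psi(t).\qquad∎$$

### B. Finite length under a fixed communication graph

**Theorem 3.** Suppose the graph is fixed, directed and strongly connected, and $\mathbf X^*\ne\emptyset$. Then every solution of (9) converges to a consensus state in $\mathbf X^*$, and
$$\int_0^\infty\|\dot x(t)\|\,dt\le C_mR .$$
Outside a null set of times, $\|\dot x(t)\|\le C_mR/t$ and $t\|\dot x(t)\|\to0$ as $t\to\infty$.

*Proof.* Convergence is part of Theorem 1. Here $\pi$ is constant and $\pi^{\mathsf T}L=0$. Write $\langle u,v\rangle_\pi=\sum_i\pi_i\langle u_i,v_i\rangle$. Strong connectivity, $L\mathbf 1=0$ and $\pi^{\mathsf T}L=0$ give
$$\langle Lv,v\rangle_\pi=\tfrac12\sum_{i,j}\pi_ia_{ij}\|v_i-v_j\|^2\ge c\Delta(v)^2,\qquad|\langle Lu,v\rangle_\pi|\le C\Delta(u)\Delta(v). \tag{20}$$

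Let $v(t)=x(t+\epsilon)-x(t)$. Each $\partial f_i$ is monotone, so $\frac d{dt}\|v\|_\pi^2\le-2c\Delta(v)^2$. Integrate, divide by $\epsilon^2$ and let $\epsilon\downarrow0$. By Fatou's lemma, at differentiability points $s\le t$,
$$\|\dot x(t)\|_\pi^2+2c\int_s^t\Delta(\dot x)^2\le\|\dot x(s)\|_\pi^2 .$$
Put $\omega(t)=\operatorname{ess\,sup}_{s\ge t}\|\dot x(s)\|_\pi$. Subgradients are locally bounded, so $\omega(0)<\infty$. Moreover,
$$t\,\omega(2t)^2\le\int_t^{2t}\|\dot x\|_\pi^2,\qquad\int_t^\infty\Delta(\dot x)^2\le C\omega(t)^2 .$$

Now integrate the identity
$$\frac d{dt}\sum_i\pi_if_i(x_i)=-\|\dot x\|_\pi^2-\langle Lx,\dot x\rangle_\pi$$
over $[t,2t]$. By (20), the Cauchy–Schwarz inequality and Theorem 1(a),
$$t\,\omega(2t)^2\le E(t)+C\Big(\int_t^{2t}E\Big)^{1/2}\omega(t)\le E(t)+C_m\sqrt{tE(t)}\;\omega(t).$$
With $\ell_k=2^k\omega(2^k)$, this reads $\ell_{k+1}^2\le4b_k^2+C_mb_k\ell_k$. Hence
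$$\ell_{k+1}\le\tfrac12\ell_k+C_mb_k .$$
Sum over $-N\le k\le N$ and let $N\to\infty$. Since $\ell_{-N}\to0$, (15) and (18) give $\sum_{k\in\mathbb Z}\ell_k\le C_mR$. All claims follow, because $\|\dot x(t)\|\le C2^{-k}\ell_k$ almost everywhere on $[2^k,2^{k+1}]$. ∎

## V. A discrete-time distributed algorithm

We keep the three steps of the discrete-time algorithm of [1], but change its step sizes. Fix $0<h<1/\bar a$ and $\alpha\in(0,1]$, and set
$$\begin{aligned}
\eta_i&=x_i(t)+h\sum_ja_{ij}(t)\big(x_j(t)-x_i(t)\big),\\
\xi_i&=\eta_i-\beta_iv_i,\qquad v_i\in\partial g_i^+(\eta_i),\qquad\beta_i=\frac{g_i^+(\eta_i)}{1+\|v_i\|^2},\\
x_i(t+1)&=\xi_i-\alpha\big(\xi_i-P_{X_i}(\xi_i)\big).
\end{aligned} \tag{21}$$
The rule for $\beta_i$ is a damped Polyak step. For $g_i\equiv0$ and $\alpha=1$, (21) is the projected consensus algorithm of [2].

**Assumption 2.** As in [1], all subgradients of every $g_i^+$ have norm at most $K$.

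In this section, constants may depend on $h,\alpha,K$ in place of $\tau$. We define $F$ and $E$ as before, but from $f_i(y)=g_i^+(y)^2+\|y\|_{X_i}^2$.

**Theorem 4.** Under Assumptions 1 and 2, for all $y\in\mathbb R^m$ and $t\ge0$,
$$E(t)\le C^m\Big(F(y)+\frac{R_y^2}{t+1}\Big),\qquad\frac R{C_m}\le\sum_{j\ge0}\sqrt{\frac{E(j)}{j+1}}\le C_mR .$$
If $\mathbf X^*\neq\emptyset$, all agents converge to one point of $\mathbf X^*$, and $E(t)=o(1/t)$.

*Proof.* Put $G_i=g_i^+(\eta_i)$, $D_i=\|\xi_i\|_{X_i}$ and $W(t)=\sum_i(G_i^2+D_i^2)$. The subgradient inequality and $\beta_i\|v_i\|^2\le G_i$ give
$$\|\xi_i-y\|^2-\|\eta_i-y\|^2\le\frac{-G_i^2+2G_ig_i^+(y)}{1+\|v_i\|^2}\le-\frac{G_i^2}{2(1+K^2)}+2g_i^+(y)^2 .$$
Since $\langle\xi_i-P_{X_i}(\xi_i),\xi_i-y\rangle\ge D_i^2-D_i\|y\|_{X_i}$,
$$\|x_i(t+1)-y\|^2-\|\xi_i-y\|^2\le-\frac\alpha2D_i^2+2\|y\|_{X_i}^2 .$$
Jensen's inequality and Lemma 1(a) give $\sum_i\pi_i(t+1)\|\eta_i-y\|^2\le V_y(t)$. Hence
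$$V_y(t+1)\le V_y(t)-cW(t)+2F(y). \tag{22}$$

Next, $\|x_i(t+1)-\eta_i\|\le G_i+D_i$. By Lipschitz continuity, $\sum_if_i(x_i(t+1))\le CW(t)$. With Lemma 1(b), this yields
$$\sum_{j=s}^tE(j)\le CE(s)+C\sum_{j=s}^{t-1}W(j).$$
Summing (22) and using (1), we obtain
$$\|z(t)-y\|^2+c\sum_{j=s}^tE(j)\le\|z(s)-y\|^2+CE(s)+2(t-s)F(y). \tag{23}$$
Lipschitz continuity also gives $F(z(r))\le CE(r)$ and $E(0)\le C(F(y)+R_y^2)$. So $(z(t),E(t))$ is $\kappa$-admissible with $\kappa\le C$.

The first estimate now follows from Proposition 1 and (23) with $s=0$. If $R<\infty$, take $y\in\mathbf X^*$ with $R_y=R$. Then (23) verifies the hypotheses of Proposition 2 with $B=CR$, which gives the upper bound on the series.

Conversely, suppose the series has a finite sum $S$. Put $t_k=2^k-1$ and $b_k=\sqrt{2^kE(t_k)}$ for $k\ge0$. Proposition 1 gives $\sum_kb_k\le C_mS$. For $t_k\le t\le t_{k+1}$, Proposition 1 and (3) give
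$$\|x(t)-x(t_k)\|\le C_mb_k,\qquad tE(t)\le C_mb_k^2 .$$
Thus $tE(t)\to0$, and $x(t)$ converges to a feasible consensus state within distance $C_mS$ of $x(0)$. ∎

## VI. Examples

The following examples concern (9) with $\tau=1$. They show the limits of Theorems 1 and 3.

**Example 1 (the constant in (14) must be exponential in $m$).** Let $n=2$, $m\ge3$ and $X_i=\mathbb R^m$. For $1\le k<m$, put
$$c_k=4^k(\mathbf e_k-\mathbf e_{k+1})/\sqrt2,\qquad s_k(y)=\langle c_k,y\rangle .$$
Let $Q_1=\frac12\sum_{k\text{ odd}}s_k^2$ and $Q_2=\frac12\sum_{k\text{ even}}s_k^2$. First consider
$$\dot y=-w_1\nabla Q_1(y)-w_2\nabla Q_2(y),\qquad y(0)=\mathbf e_1 .$$
Use phases $k=1,\dots,m-2$ of lengths $2\cdot16^{-k}$. In phase $k$, the function containing $s_k$ has weight $0.99$ and the other has weight $0.01$.

We have $\|c_k\|^2=16^k$ and $\langle c_k,c_{k+1}\rangle=-2\cdot16^k$, and nonadjacent vectors are orthogonal. The linear system for $(s_k)$ thus has nonnegative off-diagonal coefficients, so all $s_k$ stay nonnegative. In phase $k$,
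$$\dot s_k\ge-0.99\cdot16^ks_k,\qquad\dot s_{k+1}\ge16^k(1.98\,s_k-0.16\,s_{k+1}).$$
The value of $s_{k+1}$ at the end of the phase is therefore at least $2e^{-0.32}(1-e^{-1.98})>6/5$ times the value of $s_k$ at its start. Since $s_1^2=8$ initially, at the final time $\theta\ge1/8$ we have $Q_1+Q_2\ge4(36/25)^{m-2}$.

Now run (9) with $g_i=\epsilon Q_i$, $a_{12}(t)=w_2(\epsilon t)$, $a_{21}(t)=w_1(\epsilon t)$ and $x_i(0)=\mathbf e_1$. Keep the weights constant after the last phase. Assumption 1 holds with $\bar a=T=1$ and $\delta=0.01$, and $R^2\le2$.

By (10), the states are bounded uniformly in $\epsilon$. Since $\frac d{dt}(x_1-x_2)=-(x_1-x_2)+O(\epsilon)$, we have $x_1-x_2=O(\epsilon)$. Within each phase, $w_1x_1+w_2x_2$ satisfies the equation for $y$ in the time variable $\epsilon t$, up to $O(\epsilon)$. Hence $x_i(\theta/\epsilon)\to y(\theta)$ as $\epsilon\to0$. For small $\epsilon$ and $t=\theta/\epsilon$,
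$$tE(t)\ge\tfrac15(36/25)^{m-2}R^2 .$$

**Example 2 (infinite length under switching).** Let $n=m=2$, $X_i=\mathbb R^2$, and
$$g_1(s,y)=\tfrac12\big((s^2-y)^+\big)^2,\qquad g_2(s,y)=\tfrac12\big((s^2+y)^+\big)^2 .$$
Then $\mathbf X^*=\{0\}$. Let $a_{12}=a_{21}=a(t)$ equal $1$ on each $[2k,2k+1)$ and $2$ otherwise. Start both agents at $(1,0)$.

By symmetry, $x_1=(s,y)$ and $x_2=(s,-y)$. With $\sigma=s^2$, the region $0\le y\le\sigma$ is invariant, and in it
$$\dot\sigma=-4\sigma(\sigma-y),\qquad\dot y=\sigma-(1+2a)y .$$
Thus $\sigma$ is nonincreasing and $\sigma(t)\ge1/(1+4t)$. For $t\in(2k,2k+1)$,
$$5\dot y(t)-3\dot y(t+1)\ge2\sigma(t)-15\int_t^{t+1}|\dot y| .$$
Integrating gives $\int_{2k}^{2k+1}\sigma\le10\int_{2k}^{2k+2}|\dot y|$. Hence $\int_0^\infty|\dot y|=\infty$, although the graph is always undirected and connected.

**Example 3 (the connectivity condition is needed).** Suppose the weights are bounded but Assumption 1 fails. Let $\delta=1/(2n^2)$. For every $T$ there are a time $t_0$ and a nonempty proper set $S$ of agents whose total incoming weight from outside $S$ over $[t_0,t_0+T]$ is at most $1/2$.

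Take $m=1$, $g_i\equiv0$, $X_i=\mathbb R$ for $i\in S$, and $X_j=\{0\}$ for $j\notin S$. Start all agents at $1$ at time $t_0$. The states stay in $[0,1]$, and those in $S$ stay at least $1/2$ until time $t_0+T$. For $i\in S$ and $j\notin S$,
$$E(t_0+T)\ge\tfrac12x_j^2+(x_i-x_j)^2\ge\tfrac13x_i^2\ge\tfrac1{12}.$$
So, for bounded weights, Assumption 1 is necessary and sufficient for (14) to hold from every starting time with one constant.

## VII. Conclusions

For the flow of [1] over fixed or switching digraphs, we have determined exactly how slowly the residual can decay, with no regularity assumption on the constraints. Over a fixed digraph, asymptotic convergence has been strengthened to a length bound that is uniform over all CFPs. In discrete time we proved the corresponding residual estimates for a modified step rule, but not their sharpness. The best dependence of the length bound on $m$ and $n$ is left open.
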